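# Provably efficient exploration via uniform replay and stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents of the DQN family learn from a few stochastic gradient steps per interaction, taken on uniformly replayed transitions against a target network. The regret analysis of HyperFQI, a hypermodel agent of this family, replaces this loop by exact minimization and is restricted to tables. We prove a regret bound for the loop itself under linear function approximation.

Our agent is HyperFQI with optimistic indices, averaged iterates, redrawn perturbations, a rising bonus scale and an adaptive target period. It takes $\rho\ge1$ plain gradient steps per interaction and has logarithmic index dimension. Consider a $d$-dimensional linear MDP with finitely many actions, effective horizon $H$ and the standard normalization, where any start states are fixed in advance. With high probability, the regret after $T$ steps is
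$$\tilde O\big(H^2d\sqrt T+H^{5/2}d^{3/2}\sqrt{T/\rho}\big).$$
The bound needs no coverage, mixing or conditioning assumption, and it holds on a single discounted trajectory that is never reset.

We also show that any agent which learns rewards only through uniform replay has regret $\Omega(\min\{T,d\sqrt{T/\rho}\})$ in some tabular MDP with $d$ state-action pairs. For tabular problems with $d\le\sqrt T$, a fixed discount and a fixed replay ratio, the optimal regret under uniform replay is therefore $\tilde\Theta(d\sqrt T)$, and our agent attains it.

## 1. Introduction

Value-based deep reinforcement learning (RL) is built around one training loop (Mnih et al., 2015). The agent stores each transition, draws a few old ones uniformly, and takes gradient steps towards the values of a target network. The number of transitions replayed per interaction, called the replay ratio, is a small constant.

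HyperFQI (Li et al., 2023) adds deep exploration to this loop through a hypermodel with a low-dimensional random index. Its goal is a single algorithm that is both provably efficient and scalable. However, its experiments use stochastic gradient descent (SGD) with function approximation, while its regret theorem concerns a table updated in closed form. Its successor HyperAgent (Li et al., 2024a) has the same separation.

The separation is difficult to remove because exploration and replay work against each other. Exploration produces rare data, and uniform replay seldom draws rare data. Each discovery therefore makes the regression problem ill-conditioned, and a constant number of gradient steps cannot keep it solved. Earlier analyses with function approximation avoid this difficulty in one of three ways:

- They assume data that already cover the feature space (Agarwal et al., 2022).
- They take a number of full-batch steps proportional to the condition number (Ishfaq et al., 2024).
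- They use second-order updates and collect new data by rerunning old policies (Zanette and Wainwright, 2022).

We show that the regression does not need to be solved. When the index weights of a hypermodel are trained by the same SGD as its mean, their spread bounds the error that SGD has actually made, whether or not it has converged. The agent can then treat unfinished computation as one more source of uncertainty.

### 1.1 Contributions

We analyze a variant of HyperFQI, which we call Replay-HyperFQI.

- We prove $\tilde O(\sqrt T)$ regret in finite-action linear MDPs at every replay ratio $\rho\ge1$ (Theorem 4.4). At $\rho=1$, the dependence on $d$ equals that of LSVI-UCB (Jin et al., 2020), and a step costs $\tilde O(d|\mathcal A|)$ operations. At $\rho=d$, the dependence improves to $d\sqrt T$. The theorem covers discounted, finite-horizon and uniformly terminating problems with one network.
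- We show that a hypermodel of logarithmic index dimension bounds the pointwise error of averaged SGD, for any spectrum of the data (Lemma 4.1 and Theorem D.1).
- We show that raising the bonus scale at each target update makes inexact fitted Q-iteration nearly monotone (Lemma 4.3). The result is one optimistic network with a small one-sided Bellman residual.
- We prove a lower bound for all agents that learn rewards through uniform replay, however much they compute (Theorem 4.7). For tabular problems at a constant replay ratio and discount, it matches our upper bound up to logarithms.

To our knowledge, this is the first regret bound with function approximation for an agent trained by a constant number of uniformly replayed SGD steps per interaction, without a coverage assumption. The features are fixed, and the agent differs from the original HyperFQI in the ways listed in Section 3. We make no claim for the unmodified algorithm or for learned features.

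## 2. Preliminary

### 2.1 Reinforcement learning

The environment has a measurable state space with a terminal state, a finite action set $\mathcal A$, and a discount factor $\gamma\in(0,1]$. At step $t$, the agent takes action $a_t$ in state $s_t$. It receives a reward $r_t\in[0,1]$ with mean $r(s_t,a_t)$ and a successor $s'_t\sim P(\cdot\mid s_t,a_t)$.

If $s'_t$ is nonterminal, then $s_{t+1}=s'_t$. Otherwise a new episode begins. The start states form an arbitrary sequence fixed in advance; independent random starts are covered by conditioning. The terminal state may be unreachable.

All functions of the state are measurable and vanish at the terminal state. We write
$$\mathcal TV(s,a)=r(s,a)+\gamma PV(s,a).$$

**Assumption 2.1 (Effective horizon).** There is a function $\ell$ with $1\le\ell(s)\le H$ and $\ell(s)\ge1+\gamma P\ell(s,a)$ for all nonterminal $s$ and all $a$.

For $\gamma<1$, take $\ell=H=1/(1-\gamma)$. For $\gamma=1$, take $\ell$ to be the largest expected time to termination, provided it is bounded. Under the assumption, the Bellman operator contracts in the $\ell$-weighted supremum norm, and the optimal values $V^*,Q^*$ lie in $[0,H]$.

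**Assumption 2.2 (Linear MDP).** The agent knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. For every $V$ with values in $[0,H]$, there is $w_V\in\mathcal W$ with $\mathcal TV=\phi^\top w_V$. Here $\mathcal W$ is the centered Euclidean ball of radius $2HB$, where $B\ge1$. For one-hot features, we instead take $\mathcal W=[0,2H]^d$ and set $B=1$.

The standard normalization of Jin et al. (2020) gives $B=\sqrt d$. We measure performance by
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^*(s_t)-Q^*(s_t,a_t)\big).$$
For $\gamma=1$, the expected sum over an episode is the usual regret of that episode. For a discounted problem without termination, the expectation is within $H$ of $\mathbb E\sum_t((1-\gamma)V^*(s_t)-r_t)$.

### 2.2 Hypermodel

We use the last-layer hypermodel
$$f(s,a,\xi)=\phi(s,a)^\top(\mu+\mathbf A\xi),$$
with mean weights $\mu\in\mathbb R^d$, index weights $\mathbf A\in\mathbb R^{d\times M}$ and index $\xi\in\mathbb R^M$. The random initial value of $\mathbf A$ acts as the prior model.

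Consider a transition with feature $x$, Bellman target $y$ and perturbation $\mathbf z\in\mathbb R^M$. For a centered isotropic index, the perturbed temporal difference loss of Li et al. (2023) separates into two parts:
$$\mathbb E_\xi\big(x^\top(\mu+\mathbf A\xi)-y-\mathbf z^\top\xi\big)^2=(x^\top\mu-y)^2+\|\mathbf A^\top x-\mathbf z\|^2.\tag{1}$$

## 3. Algorithm

Fix the number of steps $T$, an integer replay ratio $\rho\ge1$ and $\delta\in(0,1)$. Set
$$\iota=\lceil C_0\log(2dBH\rho|\mathcal A|T/\delta)\rceil,\qquad M=12\iota,\qquad L=\lceil H\iota\rceil.$$
The absolute constant $C_1$ below is chosen sufficiently large, and then $C_0$ is chosen sufficiently large. The letter $C$ denotes other absolute constants, and $\tilde O$ hides powers of $\iota$.

For a replayed transition $(s,a,r,s')$ with $x=\phi(s,a)$, the gradient steps on the two parts of (1) are
$$\mathbf A\leftarrow\mathbf A+x(\mathbf z-\mathbf A^\top x)^\top,\tag{2}$$
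$$\mu\leftarrow\mu+x\big(r+\gamma V(s')-x^\top\mu\big).\tag{3}$$
Here $\mathbf z$ is a fresh vector of independent random signs, and $V$ is the value of the target network.

Time is divided into *cycles*, each consisting of $L+1$ *blocks* of $m$ interactions. Block $0$ trains the index weights. Their average $\bar{\mathbf A}$ over the block defines the width
$$u(s,a)=\max_{\xi\in\{\pm e_1,\dots,\pm e_M\}}\phi(s,a)^\top\bar{\mathbf A}\xi.$$
Block $i\ge1$ trains the mean weights against $V_{i-1}$. Their average $\bar\mu_i$ over the block defines the next target network,
$$Q_i=\mathrm{clip}_{[0,H]}\big(\phi^\top\bar\mu_i+(2i-1)\beta u\big),\qquad V_i=\max_aQ_i(\cdot,a).\tag{4}$$

The agent acts with the final network of the most recent completed cycle. A cycle with $m>1$ is called *monitored*. It is aborted as soon as
$$\sum_{t\text{ in the current cycle}}u^-(s_t,a_t)^2>192\,\iota^2k^-/n^-,\tag{5}$$
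where the superscript refers to the preceding cycle and $k,n$ are as in line 3 below.

**Algorithm 1** Replay-HyperFQI

```
 1: Act arbitrarily for L+1 steps and store the transitions.
    Set Q = 0, μ = 0, m = 1.
 2: for each cycle do
 3:     k = buffer size,  n = ρm,  β = C₁ ι⁴ H (B + √(dn/k))
 4:     Set Q₀ = Q and fill A with independent random signs
 5:     for block i = 0, ..., L do
 6:         Project μ onto W
 7:         repeat m times
 8:             Act greedily with respect to Q and store the transition
 9:             if m > 1 and (5) holds: set m = 1 and start a new cycle
10:             repeat ρ times
11:                 Draw a transition uniformly from the current buffer
12:                 Apply (2) if i = 0, and (3) with V = V_{i-1} if i ≥ 1
13:         Average the n iterates to form u (if i = 0) or Q_i (if i ≥ 1)
14:     Set Q = Q_L and m = 2m
```

Each interaction costs $O(\rho|\mathcal A|dM)$ arithmetic operations, given the features. Apart from the buffer, the agent stores $O(dM)$ numbers.

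Uniform replay, the loss, the target network and the maximum over indices come from HyperFQI and its optimistic variant. Besides clipping and projection, we make four changes:

1. The target network is an average of iterates.
2. The prior is redrawn in each cycle, and the perturbation is redrawn at each replay.
3. The width is held fixed after block $0$, while its scale rises with each target update.
4. The acting network is refreshed once per cycle, and the target period $m$ adapts.

## 4. Analysis

Write $\phi_t=\phi(s_t,a_t)$, $\Gamma_t=\sum_{j\le t}\phi_j\phi_j^\top$ and $\Lambda_t=\Gamma_t+I/\rho$. These matrices appear only in the analysis.

### 4.1 How does uniform replay support deep exploration?

The first ingredient is that the width bounds the statistical error and the optimization error together.

**Lemma 4.1 (Calibration).** *Under Assumption 2.2, with probability at least $1-\delta/2$, every completed cycle has a set $\mathcal G$ of nonterminal states with the following properties.*

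1. *For all $s\in\mathcal G$, $a\in\mathcal A$ and $1\le i\le L$,*
$$|\phi(s,a)^\top\bar\mu_i-\mathcal TV_{i-1}(s,a)|\le\beta u(s,a),\tag{6}$$
$$u(s,a)^2\le192\,\iota^2\,\frac kn\,\|\phi(s,a)\|^2_{\Lambda_k^{-1}}.\tag{7}$$
2. *From every state-action pair, the probability of moving to a nonterminal state outside $\mathcal G$ is at most $e^{-\iota/2}$.*
3. *Every state in which the agent acts during the next cycle lies in $\mathcal G$.*

The factor $k/n$ in (7) is the price of replaying only $n$ samples from a buffer of size $k$. The proof is in Appendix C and rests on the probability tool of Appendix D.

Calibration leaves a second difficulty, because each network is fitted to its predecessor and not to itself.

**Example 4.2.** Suppose a costly detour leads to a state with an untried action. Through fitting error, that action may look attractive to $Q_{i-1}$ and unattractive to $Q_i$. The network $Q_i$ takes the detour, since it inherits the value of the detour from $Q_{i-1}$. On arrival it declines the untried action. The agent pays the cost and learns nothing about that action.

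The trouble comes from values that fall between target updates. In (4), the bonus grows by $2\beta u$ per update, which offsets the errors of both fits. Any fall must therefore be inherited from the previous update, and inherited falls decay geometrically.

**Lemma 4.3 (Optimistic approximate fixed point).** *Under Assumption 2.1 and on the event of Lemma 4.1, every completed cycle satisfies, for all $s\in\mathcal G$ and $a\in\mathcal A$,*
$$V^*(s)\le V_L(s)+\frac1T,\qquad Q_L(s,a)\le\mathcal TV_L(s,a)+2L\beta u(s,a)+\frac1T.$$

The last ingredient is the schedule. Long cycles give accurate networks, while short cycles react quickly to new data. By (7), test (5) fires only after $\det\Lambda_t$ has doubled. The hypermodel thus detects the $\tilde O(d)$ occasions on which a quick reaction is needed.

### 4.2 Regret bound

**Theorem 4.4 (Regret bound of Replay-HyperFQI).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Algorithm 1 satisfies*
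$$\mathrm{Regret}(T)\le C\iota^9\Big(H^2d\sqrt T+H^{5/2}Bd\sqrt{T/\rho}\Big).$$

**Remark 4.5.** The first term is statistical. It is linear in $d$ because the bonus has $dM$ parameters, whereas an elliptical bonus has $d^2$. For episodic problems, He et al. (2023) and Agarwal et al. (2023) obtain linear dependence on $d$ through exact variance-weighted regression. Their bounds are better in $H$ and do not depend on $|\mathcal A|$. The second term is computational, and it is dominated by the first once $\rho\ge HB^2$.

Sublinear regret does not require the adaptive schedule.

**Proposition 4.6 (Fixed target period).** *Run Algorithm 1 with $m=\lceil T^{2/3}\rceil$ in every cycle, with no aborts, and with $(L+1)m$ initial steps. Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, the regret is $\tilde O(H^2(d+B\sqrt d)T^{2/3})$.*

Lemma 4.3, Theorem 4.4 and Proposition 4.6 are proved in Appendix B.

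### 4.3 The cost of uniform replay

A *replay agent with ratio $\rho$* observes all states and its own actions. It observes rewards only in the $\rho$ transitions drawn independently and uniformly from the whole buffer after each step. Its memory and computation are unrestricted. Algorithm 1 is such an agent.

**Theorem 4.7 (Lower bound).** *Let $\gamma<1$, $T\ge8$ and $2\le S\le T$. For every replay agent with ratio $\rho$, there is an MDP with $S$ nonterminal states, two actions, known transitions and deterministic rewards in which*
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac1{400}\min\big\{T,\ S\sqrt{T/\rho}\big\}.$$

The proof is in Appendix E. Combining it with Theorem 4.4 for one-hot features and $\delta=1/T$ gives the optimal rate.

**Corollary 4.8.** *Fix $\gamma<1$ and $\rho$, and let $4\le d\le\sqrt T$. Over tabular MDPs with at most $d$ state-action pairs, the minimax expected regret of replay agents is $d\sqrt T$ up to logarithmic factors. Replay-HyperFQI attains it.*

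**Remark 4.9.** Unrestricted agents achieve $\tilde O(\sqrt{dT})$ for large $T$ (He et al., 2021). Uniform replay at a constant ratio therefore costs a factor of $\sqrt d$, which no optimizer can recover. For general features with $B=\sqrt d$ and constant $\rho$, a gap of $\sqrt d$ remains between our two bounds.

## Appendix A. Difference compared to prior works

**Difference with stabilized Q-learning.** The closest regret bound is that of Zanette and Wainwright (2022), who obtain $\tilde O(d^{3/2}H^2\sqrt K)$ over $K$ episodes, with values normalized to $[0,1]$. Their agent uses target networks and needs no buffer. It makes second-order updates at cost $O(d^2|\mathcal A|)$ per step and regenerates data by restarting old policies. Ours makes first-order updates on replayed transitions and needs no restarts.

Switching policies once enough information has accumulated goes back to Abbasi-Yadkori et al. (2011), and Zanette and Wainwright also use it. Weissmann et al. (2026) study schedules for the target period when adequate exploration is assumed.

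**Difference with ensembles and hypermodels.** Ash et al. (2022) introduced bonuses given by the largest absolute prediction of regressors fitted to random targets, including a version with redrawn targets. They use averaged SGD in experiments and analyze exact least squares in bandits. Our width has the same form, and we prove that it bounds the error of SGD itself. The classical bound for averaged constant-step SGD (Bach and Moulines, 2013) concerns error under the training distribution, whereas exploration needs a bound at each query.

With persistent perturbations in linear bandits, Li et al. (2024b) and Janz et al. (2026) use $\tilde O(d)$ models. The latter also show that $d/2$ models can fail. Small sketches are vulnerable to adaptive queries in general (Cohen and Stemmer, 2026). We avoid this by redrawing the sketch and by dominating all transitions with one measure. That measure comes from a barycentric spanner (Awerbuch and Kleinberg, 2008), a tool also used for low-rank MDPs by Mhammedi et al. (2023).

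**Difference with optimistic fixed points.** Wei et al. (2021) and Vial et al. (2022) identified the computation of an optimistic fixed point as an obstacle beyond finite horizons. Hong and Tewari (2025) and Moulin et al. (2025) work around it with sequences of value functions or policies, using exact regression. Lemma 4.3 produces one stationary network from inexact fits. It is related in spirit to the monotonicity technique of Sidford et al. (2018), who shift estimates downwards when planning with a generative model.

## Appendix B. Regret bound

### B.1 Proof of Lemma 4.3

Put $b=\beta u$. By (4) and (6), at states of $\mathcal G$ we have
$$\min\{H,\mathcal TV_{i-1}+(2i-2)b\}\le Q_i\le\min\{H,\mathcal TV_{i-1}+2ib\}.\tag{8}$$
The upper bound on $Q_i$ and the lower bound on $Q_{i+1}$ contain the same bonus $2ib$. Also $Q^*=\mathcal TV^*\le H$. Hence, on $\mathcal G$,
$$Q_i-Q_{i+1}\le\gamma P(V_{i-1}-V_i)^+,\qquad Q^*-Q_i\le\gamma P(V^*-V_{i-1})^+.\tag{9}$$

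Let $\zeta=He^{-\iota/2}$ and $\kappa_i=H(1-1/H)^i$. Suppose a function $D$ takes values in $[0,H]$ and satisfies $D\le(\kappa_i+\zeta)\ell$ on $\mathcal G$. Assumption 2.1 and part 2 of Lemma 4.1 give
$$\gamma PD(s,a)\le(\kappa_i+\zeta)(\ell(s)-1)+\zeta\le(\kappa_{i+1}+\zeta)\ell(s).\tag{10}$$

The hypothesis on $D$ always holds for $i=0$. Induction with (9) and (10) shows that, on $\mathcal G$,
$$(V_i-V_{i+1})^+\le(\kappa_i+\zeta)\ell\quad(i<L),\qquad(V^*-V_i)^+\le(\kappa_i+\zeta)\ell\quad(i\le L).$$
Since $(\kappa_L+\zeta)H\le2H^2e^{-\iota/2}\le1/T$, the first claim follows. For the second, (8) and (10) give
$$Q_L\le\mathcal TV_L+\gamma P(V_{L-1}-V_L)^++2Lb\le\mathcal TV_L+1/T+2Lb.\qquad\blacksquare$$

### B.2 Proof of Theorem 4.4

We work on the event of Lemma 4.1.

**Step 1: counting cycles.** Every monitored cycle directly follows a completed cycle. Suppose it is aborted at time $t$. By (5), (7) and part 3 of Lemma 4.1, the sum of $\|\phi_j\|^2_{\Lambda_{k^-}^{-1}}$ over the aborted cycle exceeds $1$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
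$$\det\Lambda_t>2\det\Lambda_{k^-}.$$

The interval $(k^-,t]$ consists of one completed cycle followed by one aborted cycle. Different aborts therefore have disjoint intervals. As $\det\Lambda_T/\det\Lambda_0\le(1+\rho T)^d$, there are at most $d\log_2(1+\rho T)$ aborts. Between aborts $m$ doubles, so the total number of cycles is
$$N\le\big(1+d\log_2(1+\rho T)\big)(2+\log_2T)\le Cd\iota^2.$$

**Step 2: decomposition within a cycle.** Consider a monitored cycle with acting network $Q$. Let $V=\max_aQ(\cdot,a)$ and $D=(V-V^*)^+$. Because $a_t$ is greedy,
$$V^*(s_t)-Q^*(s_t,a_t)=(Q-\mathcal TV)(s_t,a_t)+\gamma P(V-V^*)(s_t,a_t)-(V-V^*)(s_t).$$
By Lemma 4.3 and $Q-\mathcal TV\le H$, the right side is at most
$$\min\{H,2L\beta^-u^-(s_t,a_t)\}+\frac2T+\big[PD(s_t,a_t)-D(s'_t)\big]+\big[D(s'_t)-D(s_t)\big].\tag{11}$$

We have $D(s'_t)\le D(s_{t+1})$, because either the two states agree or $s'_t$ is terminal. The last bracket therefore sums to at most $H$ over the cycle.

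The first bracket is a martingale difference bounded by $H$. By Azuma's inequality, its sum over all monitored steps is at most $H\sqrt{2T\iota}$, except with probability $e^{-\iota}\le\delta/2$.

**Step 3: summing widths.** Suppose the cycle has $\tau$ steps up to time $T$. Then $\tau\le2(L+1)n^-/\rho$. Test (5) has not fired before the last step. By Cauchy–Schwarz, the sum of $\beta^-u^-(s_t,a_t)$ over all steps but the last is at most
$$\beta^-\sqrt{192\,\iota^2\tau k^-/n^-}\le C\iota^5H\big(B\sqrt{LT/\rho}+\sqrt{d\tau}\big).$$
At the last step, we bound the minimum in (11) by $H$.

**Step 4: conclusion.** The initial phase and each unmonitored cycle last at most $L+1$ steps, and each step costs at most $H$. Summing over cycles and using $\sum\sqrt\tau\le\sqrt{NT}$, we obtain
$$\mathrm{Regret}(T)\le C\Big(NHL+H\sqrt{T\iota}+\iota^5HL\big(NB\sqrt{LT/\rho}+\sqrt{dNT}\big)\Big).$$
Substituting $N\le Cd\iota^2$ and $L\le2H\iota$ proves the theorem. $\blacksquare$

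### B.3 Proof of Proposition 4.6

The proof of Lemma 4.1 uses two properties of the schedule. The first is that $(L+1)m\le2k$. The second is that a cycle's transitions do not depend on its own training draws. Both still hold, so (11) applies to every cycle after the first.

For such a cycle $c$, let $X_c=\sum_{t\in c}\|\phi_t\|^2_{\Lambda_{k^-}^{-1}}$. Applying the determinant argument to even and odd cycles separately gives
$$\sum_c\log(1+X_c)\le2d\log(1+\rho T).$$
Thus at most $Cd\iota$ cycles have $X_c>1$. Together with the initial phase and the first cycle, they cost $\tilde O(dH^2m)$.

The remaining cycles satisfy $\sum_cX_c\le Cd\iota$. By (7) and Cauchy–Schwarz, their width terms in (11) sum to
$$\tilde O\big(H^2(B\sqrt{T/m}+\sqrt d)\sqrt{dT}\big).$$
Summing (11) over all cycles after the first, the other terms contribute $\tilde O(H\sqrt T+HT/m)$. Now insert $m=\lceil T^{2/3}\rceil$. $\blacksquare$

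## Appendix C. Proof of the key calibration Lemma 4.1

**Step 1: noise stored in the buffer.** Let $\mathcal V$ be the class of functions
$$s\mapsto\max_a\mathrm{clip}_{[0,H]}\big(\phi(s,a)^\top w+\|\mathbf U^\top\phi(s,a)\|_\infty\big),$$
where $w$ and the $M$ columns of $\mathbf U$ have norm at most $e^\iota$.

Every target network belongs to $\mathcal V$. Indeed, $\|I-xx^\top\|\le1$. So within a block, $\|\mu\|$ grows by at most $2Hn$, and each column of $\mathbf A$ has norm at most $\sqrt d+n$. In addition, $n\le\rho T$ in every finished block, and the scale in (4) is at most $2L\beta$. The resulting norms are at most $e^\iota$ when $C_0$ is large.

Put $\varepsilon_j(V)=r_j+\gamma V(s'_j)-\mathcal TV(s_j,a_j)$. For fixed $V$, these are conditionally $H$-sub-Gaussian martingale differences, bounded by $2H$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, for all $t$,
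$$\Big\|\sum_{j\le t}\phi_j\varepsilon_j(V)\Big\|^2_{\Lambda_t^{-1}}\le H^2\Big(\log\frac{\det\Lambda_t}{\det\Lambda_0}+2\log\frac1{\delta'}\Big).$$

We make this uniform by covering, as in Jin et al. (2020). The class $\mathcal V$ has a $1/T$-net in supremum norm of size at most $(1+4Te^\iota)^{d(M+1)}$. Passing to the net changes each $\varepsilon_j$ by at most $2/T$, and hence changes the norm of the sum by at most $2/\sqrt T$. With probability at least $1-\delta/4$, therefore,
$$\Big\|\sum_{j\le t}\phi_j\varepsilon_j(V)\Big\|_{\Lambda_t^{-1}}\le CH\iota\sqrt d\qquad\text{for all }t\le T,\ V\in\mathcal V.\tag{12}$$
The constant here does not depend on $C_1$.

**Step 2: one fixed state.** Every cycle satisfies $(L+1)m\le2k$. For $m=1$ this follows from the initial phase. Otherwise, the preceding cycle already contributed $(L+1)m/2$ transitions. Consequently the buffer size stays in $[k,3k]$ during the cycle, and $k/n\ge1/\rho$.

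The acting network and the abort test are fixed before the cycle begins. Its transitions, and whether it completes, are thus independent of its own replay draws and signs, given the past. Condition on the past and on these transitions. Suppose that the cycle completes and that (12) holds up to its end. Both events are determined by the conditioning.

The replay draws are now independent, and a draw from a buffer of size $t$ has second moment $\Gamma_t/t$. We use the notation $\omega_\Sigma$ of Theorem D.1, with query $\phi=\phi(s,a)$.

In block $0$, the second moments lie between $\Gamma_k/(3k)$ and $\Gamma_{k+m}/k$. Parts (b) and (c) of Theorem D.1 give
$$\frac{\omega_{\Gamma_{k+m}/k}}{2\sqrt\iota}\le u\le8\iota\,\omega_{\Gamma_k/(3k)}.\tag{13}$$
Since $\omega^2_{\Gamma_k/(3k)}\le(3k/n)\|\phi\|^2_{\Lambda_k^{-1}}$, this proves (7).

For block $i\ge1$, condition also on the earlier blocks. This fixes $V=V_{i-1}$ and the starting weights. The error $\mu-w_V$ follows recursion (14) below, with the following parameters:

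- The noise is bounded by $R=2H$.
- The initial error has norm at most $4HB$. For one-hot features, its supremum norm is at most $2H$.
- All second moments are at least $\Gamma_{k+m}/(3k)$.

At buffer size $t$, the noise has mean $g=t^{-1}\sum_{j\le t}\phi_j\varepsilon_j(V)$. By (12) and $t/n\ge1/\rho$,
$$\|ng\|_{(n\Gamma_t/t+I)^{-1}}=\sqrt{\frac nt}\,\Big\|\sum_{j\le t}\phi_j\varepsilon_j(V)\Big\|_{(\Gamma_t+(t/n)I)^{-1}}\le CH\iota\sqrt{\frac{dn}k}.$$
Part (a) of Theorem D.1 now gives
$$|\phi^\top\bar\mu_i-\mathcal TV|\le C\iota^3H\big(B+\sqrt{dn/k}\big)\,\omega_{\Gamma_{k+m}/(3k)}.$$
By (13), $\omega_{\Gamma_{k+m}/(3k)}\le\sqrt3\,\omega_{\Gamma_{k+m}/k}\le2\sqrt{3\iota}\,u$. This proves (6) when $C_1$ is large.

Let $\mathcal G$ be the set of nonterminal states at which (6) and (7) hold for all $a$ and $i$. We have shown that any fixed nonterminal state lies outside $\mathcal G$ with conditional probability at most
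$$p=C\iota L|\mathcal A|e^{-\iota}.$$

**Step 3: all policies at once.** Within the span of the features, choose a basis $\phi(\tilde s_j,\tilde a_j)$ whose determinant is at least half the supremum in absolute value. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis.

For any measurable set $E$ of nonterminal states, $\gamma P(E\mid s,a)=\phi(s,a)^\top(w_{\mathbb 1_E}-w_0)$. Since $\gamma>0$, it follows that
$$P(E\mid s,a)\le2\sum_jP(E\mid\tilde s_j,\tilde a_j).$$
Let $\nu$ be the measure on the right side, plus a unit atom at each of the first $T$ start states. This measure on nonterminal states is deterministic and has mass at most $2d+T$.

By Fubini's theorem and Markov's inequality, $\nu(\mathcal G^c)\le e^{-\iota/2}$ except with conditional probability $(2d+T)pe^{\iota/2}$. This gives part 2. It also shows that these start states all lie in $\mathcal G$.

For part 3, the first state of the next cycle is fixed by the conditioning in Step 2. It lies outside $\mathcal G$ with probability at most $p$. Each later state is either a start state or is drawn after $\mathcal G$ has been determined, in which case part 2 applies.

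There are at most $T$ cycles and $T$ steps. The total failure probability is at most
$$\delta/4+T(2d+T)pe^{\iota/2}+Tp+Te^{-\iota/2}\le\delta/2.\qquad\blacksquare$$

## Appendix D. Random projection through stochastic gradient descent

Let $(x_i,\varepsilon_i)$, $1\le i\le n$, be independent pairs with $\|x_i\|\le1$ and $|\varepsilon_i|\le R$. Put $\Sigma_i=\mathbb Ex_ix_i^\top$ and $g_i=\mathbb Ex_i\varepsilon_i$. For a fixed $\theta_0$, define
$$\theta_i=(I-x_ix_i^\top)\theta_{i-1}+x_i\varepsilon_i,\qquad\bar\theta=\frac1n\sum_{i=1}^n\theta_i.\tag{14}$$

Run $M=12\iota$ further copies of (14) on the same $x_i$. In each copy, replace the coordinates of $\theta_0$ and the $\varepsilon_i$ by independent random signs. For a fixed query $\phi$, let $u$ be the largest value of $|\phi^\top\bar\theta|$ among these copies. For $\Sigma\succeq0$, write
$$\omega_\Sigma=\|\phi\|_{(n\Sigma+I)^{-1}}.$$

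**Theorem D.1 (Pointwise error and width of averaged SGD).** *Let $\iota\ge\max\{2,\log n\}$ be an integer. Each of the following holds with probability at least $1-C\iota e^{-\iota}$.*

*(a) If $\Sigma_i\succeq\Sigma$ and $\|ng_i\|_{(n\Sigma_i+I)^{-1}}\le G$ for all $i$, then*
$$|\phi^\top\bar\theta|\le42\,\iota^2(\|\theta_0\|+R+G)\,\omega_\Sigma.$$
*If $\phi$ and all $x_i$ are one-hot, then $\|\theta_0\|$ may be replaced by $\|\theta_0\|_\infty$.*

*(b) If $\Sigma_i\succeq\Sigma$ for all $i$, then $u\le8\iota\,\omega_\Sigma$.*

*(c) If $\Sigma_i\preceq\Sigma$ for all $i$, then $u\ge\omega_\Sigma/(2\sqrt\iota)$.*

We use two standard inequalities. First, suppose adapted variables $X_i\in[0,K]$ have conditional means $m_i$. Then each of
$$\sum m_i\le2\sum X_i+2K\iota,\qquad\sum X_i\le2\sum m_i+K\iota\tag{15}$$
holds with probability at least $1-e^{-\iota}$. These follow from $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$, together with Markov's inequality.

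Second, suppose a martingale starts at zero, has increments bounded by $K$, and has total conditional variance at most $\sigma^2$. Then its absolute value is at most $\sigma\sqrt{2\iota}+2K\iota/3$ with probability at least $1-2e^{-\iota}$ (Freedman, 1975).

**Proof.** Assume $\phi\ne0$ and write $\omega=\omega_\Sigma$.

**Step 1: running SGD backwards.** Set $\chi_n=0$. For $i=n,\dots,1$, define
$$\psi_i=\chi_i+\phi/n,\qquad c_i=x_i^\top\psi_i,\qquad\chi_{i-1}=\psi_i-c_ix_i.$$
Then $\psi_i^\top\theta_i=\chi_{i-1}^\top\theta_{i-1}+c_i\varepsilon_i$. Summing this identity over $i$, and separately summing the recursion for $\chi_i$, gives
$$\phi^\top\bar\theta=\chi_0^\top\theta_0+\sum_ic_i\varepsilon_i,\qquad\phi=\chi_0+\sum_ic_ix_i.\tag{16}$$

The vector $\psi_i$ depends only on $x_{i+1},\dots,x_n$. It is therefore predictable when the samples are revealed in reverse order. Put
$$\sigma^2=\|\chi_0\|^2+\sum_ic_i^2,\qquad\mathcal E=\sum_i\psi_i^\top\Sigma_i\psi_i+\max_i\|\psi_i\|^2.$$

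**Step 2: an energy bound.** Suppose $\Sigma_i\succeq\Sigma$. Expanding the squares gives
$$\|\chi_{i-1}\|^2\le\|\psi_i\|^2-c_i^2,\qquad\|\psi_i\|^2\le\|\chi_i\|^2+2\psi_i^\top\phi/n.$$
By telescoping, both $\sigma^2$ and $\max_i\|\psi_i\|^2$ are at most
$$\frac2n\sum_i|\psi_i^\top\phi|\le\frac{2\omega}n\sum_i\|\psi_i\|_{n\Sigma_i+I}\le2\omega\sqrt{\mathcal E}.\tag{17}$$

The maximum of $\|\psi_i\|^2$ lies between $\|\phi\|^2/n^2$ and $\|\phi\|^2$. Apply the first inequality of (15), in reverse order, to $X_i=c_i^2\mathbb 1\{\|\psi_i\|^2\le K\}$. Do this for each $K=2^{-j}\|\phi\|^2$ with $0\le j\le\lceil2\log_2n\rceil$.

One of these values of $K$ lies between the maximum and twice the maximum. So, except with probability $C\iota e^{-\iota}$,
$$\sum_i\psi_i^\top\Sigma_i\psi_i\le2\sigma^2+4\iota\max_i\|\psi_i\|^2.$$
With (17), this gives $\mathcal E\le14\iota\omega\sqrt{\mathcal E}$. Therefore
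$$\sqrt{\mathcal E}\le14\iota\omega,\qquad\sigma^2\le28\iota\omega^2.\tag{18}$$

**Step 3: proof of (a).** By (16),
$$\phi^\top\bar\theta=\chi_0^\top\theta_0+\sum_i\psi_i^\top g_i+\sum_i\psi_i^\top(x_i\varepsilon_i-g_i).$$
We bound the three terms in absolute value.

The first is at most $\sigma\|\theta_0\|$. In the one-hot case, $\chi_0$ is a multiple of $\phi$, so it is at most $\sigma\|\theta_0\|_\infty$.

The second is at most $(G/n)\sum_i\|\psi_i\|_{n\Sigma_i+I}\le G\sqrt{\mathcal E}$.

The third is a martingale in reverse order. Stop it just before the running value of $\mathcal E$ would exceed $(14\iota\omega)^2$. This rule is predictable, and it has no effect on event (18). The stopped martingale has increments at most $28R\iota\omega$ and total conditional variance at most $(14R\iota\omega)^2$. Freedman's inequality bounds it by $42R\iota^2\omega$.

Adding the three bounds and using (18) proves (a).

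**Step 4: proof of (b).** Given the $x_i$, identity (16) shows that the $M$ copies of $\phi^\top\bar\theta$ are independent Rademacher sums of variance $\sigma^2$. Hoeffding's inequality gives $u\le\sigma\sqrt{2\iota}$, except with probability $2Me^{-\iota}$. Now apply (18).

**Step 5: proof of (c).** Suppose $\Sigma_i\preceq\Sigma$, and let $v=(n\Sigma+I)^{-1}\phi$. Then $\omega^2=v^\top\phi=\|v\|^2+nv^\top\Sigma v$. The second identity in (16) and Cauchy–Schwarz give
$$\omega^2\le\sigma\Big(\|v\|^2+\sum_i(x_i^\top v)^2\Big)^{1/2}.$$
Each $(x_i^\top v)^2$ is at most $\omega^2$. By the second inequality of (15), the expression in parentheses is at most $(2+\iota)\omega^2\le2\iota\omega^2$, except with probability $e^{-\iota}$. Hence $\sigma\ge\omega/\sqrt{2\iota}$.

A Rademacher sum of variance $\sigma^2$ has fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, its square is at least $\sigma^2/2$ with probability at least $1/12$. Thus $u\ge\sigma/\sqrt2$, except with probability $(11/12)^M\le e^{-\iota}$. This proves (c). $\blacksquare$

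## Appendix E. Proof of the lower bound in Theorem 4.7

**Construction.** The states are $1,\dots,S$, and the trajectory starts in state $1$. Under either action, a state $j<S$ moves to $j+1$ with probability $q=(S-1)/(2T)$ and otherwise stays in place. State $S$ is absorbing.

In each state, one action pays $1$ and the other pays $0$. The paying actions are chosen independently and uniformly. Since actions do not affect transitions, each wrong action adds exactly $1$ to the regret.

Call step $t$ *blind* if no transition out of the current state has yet been replayed. Whether a step is blind depends only on the state sequence and on the positions drawn from the buffer. Both are independent of the paying actions. On a blind step, the agent has no information about the paying action of its current state, so its expected regret is $1/2$.

**Probability of a blind step.** Set
$$w=\Big\lceil\tfrac14\min\{\sqrt{T/\rho},\ T/S\}\Big\rceil.$$
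Then $w\le T/4$ and $qw\le1$. Fix $t$ with $T/2<t\le T$.

By Markov's inequality, $s_{t-w}\ne S$ with probability at least $1-qT/(S-1)=1/2$. Given this, the chain moves during the next $w$ transitions with probability $1-(1-q)^w\ge qw/2$.

If it moves, then $s_t$ has been visited at most $w-1$ times before step $t$. Those transitions have been exposed to at most $\rho(w-1)$ draws, each from a buffer of size at least $T/4$. The probability that any of them has been drawn is at most $4\rho(w-1)^2/T\le1/4$. Hence step $t$ is blind with probability at least $3qw/16$.

**Conclusion.** There are at least $T/2$ such values of $t$. Averaged over the paying actions, the expected regret is therefore at least
$$\frac T2\cdot\frac12\cdot\frac{3qw}{16}=\frac{3(S-1)w}{128}\ge\frac3{1024}\min\{S\sqrt{T/\rho},\ T\}.$$
Some choice of paying actions attains at least this average, and $3/1024>1/400$. $\blacksquare$
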